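# Linear Regression with Gaussian Model Uncertainty: A First-Order Proof of the Saddle Point Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wiesel, Eldar and Yeredor characterized the maximum likelihood (ML) estimator in a linear model whose matrix has independent Gaussian perturbations of a common variance, when all variances are known. It is a (de)regularized least squares solution, and its regularization parameter and squared norm form a saddle point of a concave-quasiconvex function. We give a short, self-contained proof. The saddle point is written down explicitly and verified by completing a square and using one gradient three times. No duality theorem, minimax theorem or convex reformulation is needed. The saddle point statement holds for every mean matrix and every observation. We show that the accompanying pseudoinverse formula holds exactly when the ML estimate is unique, which occurs with probability one if the mean matrix has full column rank.**

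***Index Terms*—Maximum likelihood estimation, Random model matrix, Regularized least squares, Saddle points.**

## I. Introduction

When the matrix of a linear regression model is random, the unknown vector affects both the mean and the covariance of the observations. The maximum likelihood (ML) problem is then nonconvex. For independent Gaussian perturbations of equal variance, however, its solution has a simple structure.

Wiesel, Eldar and Beck [1] reduced the problem to a unimodal line search. Wiesel, Eldar and Yeredor [2, Theorem 1] then showed that the estimate is a (de)regularized least squares (LS) solution determined by a saddle point of a function of two scalars. Their proof rests on strong duality for LS on a sphere and on Sion's minimax theorem [3]. More recently, Guo, Zhu, Jiang and Qu [4] derived the LS structure, for mean matrices of any rank, by lifting the problem to a convex program and solving its Karush-Kuhn-Tucker (KKT) conditions.

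In both [2] and [4], the regularization parameter is a dual variable supplied by a strong duality theorem. Here we define it directly. The negative log-likelihood depends on the unknown vector only through its squared residual and its squared norm, and the parameter is the ratio of the two partial derivatives at an optimum. The normal equations, the feasibility of the parameter and the optimality of the squared norm then each follow from the chain rule.

The ingredients have a history. Normal equations with a positive semidefinite shifted matrix are the classical trust region conditions of Gay, Sorensen and Moré [5]–[7]. Shifting by the smallest eigenvalue is an established way to convexify such problems [8]. The move along the corresponding eigenvector is used to prove tightness of convex relaxations in [9, Theorem 4] and [10, Theorem 1]. The inverse variance is one of the convexifying variables in [4]. Our expression for the parameter appears in [2, eq. (23)], in an analysis of the expectation maximization algorithm which relies on the saddle point theorem. Our contribution is to obtain that theorem from this expression using first derivatives alone. None of these references is invoked in the proofs.

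Section II states the problem. Section III proves the theorem and compares the proof with earlier ones. Section IV gives an example showing that the pseudoinverse formula needs uniqueness, and Section V concludes. The Appendix treats a binding norm constraint.

Vectors and matrices are set in bold lower and upper case. We write $(\cdot)^T$ for the transpose, $(\cdot)^\dagger$ for the Moore-Penrose pseudoinverse, $\mathcal R(\cdot)$ for the range and $\|\cdot\|$ for the Euclidean norm. Positive semidefiniteness is written $\mathbf A\succeq\mathbf 0$.

## II. Problem formulation

A deterministic vector $\mathbf x\in\mathbb R^K$ is to be estimated from

$$\mathbf y=(\mathbf H+\mathbf W)\mathbf x+\mathbf w, \tag{1}$$

where $\mathbf H$ is a known $N\times K$ matrix. The entries of $\mathbf W$ and $\mathbf w$ are independent zero-mean Gaussian variables with known variances $\sigma_h^2>0$ and $\sigma^2>0$, respectively. Define

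$$r(\mathbf x)=\|\mathbf y-\mathbf H\mathbf x\|^2,\qquad v(t)=\sigma_h^2t+\sigma^2,\qquad \ell(\rho,t)=\frac{\rho}{v(t)}+N\log v(t). \tag{2}$$

The function $\ell$ is smooth wherever $v(t)>0$ and is strictly increasing in $\rho$. Since $\mathbf y\sim\mathcal N(\mathbf H\mathbf x,\,v(\|\mathbf x\|^2)\mathbf I)$, an ML estimate is a global minimizer of

$$L(\mathbf x)=\ell\left(r(\mathbf x),\|\mathbf x\|^2\right). \tag{3}$$

Let $\lambda$ be the smallest eigenvalue of $\mathbf H^T\mathbf H$, and put

$$\mathbf b=\mathbf H^T\mathbf y,\qquad \mathbf M_\alpha=\mathbf H^T\mathbf H+\alpha\mathbf I,\qquad \mathbf x_\alpha=\mathbf M_\alpha^\dagger\mathbf b.$$

In this notation, the functions and sets of [2] are

$$\begin{aligned}
f(\alpha,t)&=\ell\left(c(\alpha)-\alpha t,\;t\right),\\
c(\alpha)&=\mathbf y^T\mathbf y-\mathbf b^T\mathbf M_\alpha^\dagger\mathbf b,\\
\mathcal A&=\{\alpha:\ \alpha\ge-\lambda,\ \mathbf b\in\mathcal R(\mathbf M_\alpha)\},\\
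\mathcal T&=[0,U].
\end{aligned} \tag{4}$$

The set $\mathcal A$ is either $(-\lambda,\infty)$ or $[-\lambda,\infty)$, so it is convex.

## III. Maximum likelihood estimation

**Theorem 1:** Let $\sigma^2,\sigma_h^2>0$, and let $\mathbf H$ and $\mathbf y$ be arbitrary.

(a) The function $f(\alpha,t)$ is concave in $\alpha\in\mathcal A$ and quasiconvex in $t\ge0$.

(b) An ML estimate exists. For any ML estimate $\hat{\mathbf x}$, set

$$\hat t=\|\hat{\mathbf x}\|^2,\qquad \hat\alpha=\sigma_h^2\left(N-\frac{r(\hat{\mathbf x})}{v(\hat t)}\right). \tag{5}$$

Then $\mathbf M_{\hat\alpha}\hat{\mathbf x}=\mathbf b$, $\hat\alpha\in\mathcal A$, and

$$f(\alpha,\hat t)\le f(\hat\alpha,\hat t)=L(\hat{\mathbf x})\le f(\hat\alpha,t)\qquad\text{for all }\alpha\in\mathcal A,\ t\ge0. \tag{6}$$

In particular, for every $U\ge\hat t$, the pair $(\hat\alpha,\hat t)$ is a saddle point of

$$\min_{t\in\mathcal T}\sup_{\alpha\in\mathcal A}f(\alpha,t)=\max_{\alpha\in\mathcal A}\min_{t\in\mathcal T}f(\alpha,t). \tag{7}$$

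(c) The formula

$$\hat{\mathbf x}=\left(\mathbf H^T\mathbf H+\hat\alpha\mathbf I\right)^\dagger\mathbf H^T\mathbf y \tag{8}$$

holds if and only if the ML estimate is unique. If $\mathbf H$ has full column rank, this is the case for all $\mathbf y$ outside a hyperplane, and hence with probability one.

This is Theorem 1 of [2], where $\mathbf H$ has full column rank and $U$ is sufficiently large, with two points made explicit. First, [2] states (8) for "the" ML estimator without discussing uniqueness. When there are several ML estimates, (8) is false (see Section IV), and (14) below replaces it. Second, the inner maximum in (7) is written as a supremum because it need not be attained at $t=0$. By (6), it is attained at $\hat t$.

*Proof:* (a) For $\alpha\in\mathcal A$ we have $\mathbf M_\alpha\succeq\mathbf 0$ and $\mathbf M_\alpha\mathbf x_\alpha=\mathbf b$. Completing the square gives

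$$r(\mathbf x)+\alpha\|\mathbf x\|^2=c(\alpha)+(\mathbf x-\mathbf x_\alpha)^T\mathbf M_\alpha(\mathbf x-\mathbf x_\alpha). \tag{9}$$

Thus $c(\alpha)=\min_{\mathbf x}\{r(\mathbf x)+\alpha\|\mathbf x\|^2\}$ is a minimum of affine functions of $\alpha$, so $c$ and $f(\cdot,t)$ are concave. Identity (9) also shows that, for $\alpha\in\mathcal A$,

$$f(\alpha,\|\mathbf x\|^2)\le L(\mathbf x),\quad\text{with equality if and only if }\mathbf M_\alpha\mathbf x=\mathbf b. \tag{10}$$

In the variable $p=1/v(t)$,

$$f(\alpha,t)=\left(c(\alpha)+\frac{\alpha\sigma^2}{\sigma_h^2}\right)p-N\log p-\frac{\alpha}{\sigma_h^2}, \tag{11}$$

which is strictly convex in $p>0$. Since $dp/dt<0$, the function $f(\alpha,\cdot)$ is quasiconvex, and any point at which its derivative vanishes is its unique minimizer.

(b) A minimizer exists because $L$ is continuous and $L(\mathbf x)\ge N\log v(\|\mathbf x\|^2)\to\infty$ as $\|\mathbf x\|\to\infty$. Write $\hat r=r(\hat{\mathbf x})$ and $\hat v=v(\hat t)$. The definition of $\hat\alpha$ says that

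$$\nabla\ell(\hat r,\hat t)=\frac{1}{\hat v}\,(1,\hat\alpha). \tag{12}$$

We use this gradient three times.

*Step 1: The normal equations.* By (12) and the chain rule,

$$\mathbf 0=\nabla L(\hat{\mathbf x})=\frac{2}{\hat v}\left(\mathbf M_{\hat\alpha}\hat{\mathbf x}-\mathbf b\right).$$

*Step 2: Feasibility of $\hat\alpha$.* Take a unit vector $\mathbf u$ with $\mathbf M_{-\lambda}\mathbf u=\mathbf 0$, and choose its sign so that $\mathbf b^T\mathbf u\ge0$. The function

$$r(\mathbf x)-\lambda\|\mathbf x\|^2=\mathbf y^T\mathbf y-2\mathbf b^T\mathbf x+\mathbf x^T\mathbf M_{-\lambda}\mathbf x$$

does not increase along the ray $\hat{\mathbf x}+\tau\mathbf u$, $\tau\ge0$. The ray is unbounded, so for each $\delta>0$ it contains a point $\mathbf x$ with $\|\mathbf x\|^2=\hat t+\delta$. At that point $r(\mathbf x)\le\hat r+\lambda\delta$, and therefore

$$\ell(\hat r,\hat t)=L(\hat{\mathbf x})\le L(\mathbf x)\le\ell(\hat r+\lambda\delta,\;\hat t+\delta). \tag{13}$$

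Hence the derivative of $\ell$ at $(\hat r,\hat t)$ in the direction $(\lambda,1)$ is nonnegative. By (12), this means $\lambda+\hat\alpha\ge0$. Together with Step 1, it gives $\hat\alpha\in\mathcal A$.

*Step 3: The saddle point.* Taking $\mathbf x=\hat{\mathbf x}$ in (10) gives the first inequality and the equality in (6). The equality means that $c(\hat\alpha)-\hat\alpha\hat t=\hat r$, so (12) yields

$$\frac{\partial f}{\partial t}(\hat\alpha,\hat t)=\frac{-\hat\alpha+\hat\alpha}{\hat v}=0.$$

By the observation after (11), $\hat t$ is the unique minimizer of $f(\hat\alpha,\cdot)$. This proves (6), which shows that both sides of (7) equal $L(\hat{\mathbf x})$.

(c) By (10) and (6), every $\mathbf x$ satisfies $L(\mathbf x)\ge f(\hat\alpha,\|\mathbf x\|^2)\ge L(\hat{\mathbf x})$. Equality holds throughout exactly when $\mathbf M_{\hat\alpha}\mathbf x=\mathbf b$ and $\|\mathbf x\|^2=\hat t$. Since $\mathbf x_{\hat\alpha}$ is orthogonal to the null space of $\mathbf M_{\hat\alpha}$, the set of ML estimates is

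$$\left\{\mathbf x_{\hat\alpha}+\mathbf z:\ \mathbf M_{\hat\alpha}\mathbf z=\mathbf 0,\ \ \|\mathbf z\|^2=\hat t-\|\mathbf x_{\hat\alpha}\|^2\right\}. \tag{14}$$

This nonempty sphere is a single point if and only if its radius is zero, that is, if and only if (8) holds.

If the radius is positive, then $\mathbf M_{\hat\alpha}$ is singular, so $\hat\alpha=-\lambda$ and $(\mathbf H\mathbf u)^T\mathbf y=\mathbf u^T\mathbf M_{-\lambda}\hat{\mathbf x}=0$. Up to sign, $\mathbf u$ can be chosen independently of $\mathbf y$, and full column rank gives $\mathbf H\mathbf u\ne\mathbf 0$. Thus $\mathbf y$ lies in a fixed hyperplane, which has probability zero because $\mathbf y$ has a density. ■

### A. Choice of the bound and of the saddle point

The numerical searches in [2] return some saddle point on $\mathcal A\times\mathcal T$. The next result shows that any of them will do, and quantifies "sufficiently large."

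**Proposition 1:** In Theorem 1, $\hat t\le\|\mathbf y\|^2/(N\sigma_h^2)$. If $U\ge\hat t$ and $(\alpha,t)$ is any saddle point of (7), then $t=\hat t$ and $\mathbf x_\alpha=\mathbf x_{\hat\alpha}$.

*Proof:* By (5) and Step 3,

$$N\sigma_h^2\hat t+\frac{\sigma^2\hat r}{\hat v}=\hat r+\hat\alpha\hat t=c(\hat\alpha)\le\|\mathbf y\|^2,$$

which gives the bound. The two saddle points satisfy

$$f(\hat\alpha,t)\le f(\alpha,t)\le f(\alpha,\hat t)\le f(\hat\alpha,\hat t)\le f(\hat\alpha,t),$$

so all these values equal $L(\hat{\mathbf x})$. Step 3 gives $t=\hat t$, and (10) gives $\mathbf M_\alpha\hat{\mathbf x}=\mathbf b$. Hence $(\alpha-\hat\alpha)\hat{\mathbf x}=\mathbf 0$. Either $\alpha=\hat\alpha$, or $\hat{\mathbf x}=\mathbf 0$ and so $\mathbf b=\mathbf 0$. In both cases $\mathbf x_\alpha=\mathbf x_{\hat\alpha}$. ■

### B. Comparison to earlier proofs

The proof in [2] relies on three outside results. Each has been replaced by a few lines.

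| Claim | Tool in [2] | Argument here |
|---|---|---|
| LS structure with $\hat\alpha\in\mathcal A$ | Strong duality for nonconvex LS on a sphere | Steps 1 and 2 |
| Existence of a saddle point | Sion's theorem, with $\mathcal T$ compact | Step 3 |
| Quasiconvexity in $t$ | A unimodality lemma and a second-derivative computation | Identity (11) |

The saving comes from working at a single point. The proof in [2] establishes duality on every sphere and then exchanges a minimum and a maximum. We examine only the minimizer, where (12) supplies a parameter that already satisfies both saddle inequalities. This also explains why (6) needs no bound on $t$.

The derivation in [4] uses a singular value decomposition, a normalization, a sign alignment and a squaring of the variables. It continues with a Hessian computation, Slater's condition and a four-case analysis of the KKT system. That route also produces a convex program and an algorithm, which we do not pursue. For the structure of the estimator, one eigenvector suffices.

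One could also obtain $\hat\alpha\ge-\lambda$ from the classical chord argument for trust regions, recalled in the Appendix, with a separate argument when $\hat{\mathbf x}=\mathbf 0$. Alternatively, one could follow [10], using the eigenvector to justify a convex relaxation and then applying the KKT theorem. Differentiating (13) avoids both detours. It treats $\hat{\mathbf x}=\mathbf 0$, singular $\mathbf M_{\hat\alpha}$ and rank-deficient $\mathbf H$ without distinguishing cases.

## IV. Numerical example

The uniqueness condition in Theorem 1(c) cannot be dropped, even under full column rank. Take $N=2$, $K=1$, $\sigma^2=\sigma_h^2=1$, $\mathbf H=[1\ \ 0]^T$ and $\mathbf y=[0\ \ 3]^T$. Then

$$L(x)=1+\frac{8}{1+x^2}+2\log(1+x^2),$$

whose minimizers are $x=\pm\sqrt3$. Since $\mathbf H^T\mathbf y=0$, the right side of (8) is zero for every value of the regularization parameter. The saddle point statement remains valid, with $(\hat\alpha,\hat t)=(-1,3)$, and (14) returns both estimates. This is the situation known as the hard case in the trust region literature [7].

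## V. Conclusions

For the model (1) with known positive variances, the saddle point theorem of [2] follows from a completed square, the convexity of $-\log p$, and the gradient (12). The argument needs no rank assumption and describes all ML estimates. It gives the pseudoinverse formula exactly when the estimate is unique, and so almost surely under full column rank.

## Appendix: A binding norm constraint

In [2], the bound $U$ is taken large enough not to affect the estimate, and Theorem 1 covers that setting. For completeness, we show that any $U>0$ may instead be imposed as a constraint.

**Proposition 2:** Let $U>0$, let $\hat{\mathbf x}$ minimize $L$ subject to $\|\mathbf x\|^2\le U$, and put $\hat t=\|\hat{\mathbf x}\|^2$. There is an $\hat\alpha\in\mathcal A$ with $\mathbf M_{\hat\alpha}\hat{\mathbf x}=\mathbf b$ such that (6) holds for $t\in\mathcal T$. Moreover, (7) holds, and so does Theorem 1(c) for the constrained minimizers.

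*Proof:* If $\hat t<U$, the proof of Theorem 1 applies with $\delta\le U-\hat t$ in Step 2.

Suppose that $\hat t=U$, and let $\alpha_0=\sigma_h^2(N-\hat r/\hat v)$. At a minimizer on the boundary of the ball, the gradient $\nabla L(\hat{\mathbf x})=2(\mathbf M_{\alpha_0}\hat{\mathbf x}-\mathbf b)/\hat v$ is a nonpositive multiple of $\hat{\mathbf x}$. Thus $\mathbf M_{\hat\alpha}\hat{\mathbf x}=\mathbf b$ for some $\hat\alpha\ge\alpha_0$.

We now use the classical chord argument [6]. For $\|\mathbf x\|^2=U$,

$$0\le r(\mathbf x)-\hat r=(\mathbf x-\hat{\mathbf x})^T\mathbf M_{\hat\alpha}(\mathbf x-\hat{\mathbf x}).$$

Taking $\mathbf x=\hat{\mathbf x}-2(\mathbf d^T\hat{\mathbf x})\mathbf d/\|\mathbf d\|^2$ shows that $\mathbf d^T\mathbf M_{\hat\alpha}\mathbf d\ge0$ whenever $\mathbf d^T\hat{\mathbf x}\ne0$. Such vectors $\mathbf d$ are dense, so $\mathbf M_{\hat\alpha}\succeq\mathbf 0$ and $\hat\alpha\in\mathcal A$.

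As in Step 3, (10) gives the first inequality and the equality in (6), and

$$\frac{\partial f}{\partial t}(\hat\alpha,U)=\frac{\alpha_0-\hat\alpha}{\hat v}\le0.$$

The strictly convex function (11) therefore has a nonnegative derivative at $p=1/v(U)$, the smallest feasible value of $p$. Hence $U$ is the unique minimizer of $f(\hat\alpha,\cdot)$ on $\mathcal T$. This proves (6) on $\mathcal T$, and (7) follows. The proof of part (c) applies with $\mathbf x$ restricted to the ball. ■
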